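# The Memory Staircase: Near-Optimal Linear Sketches for Lipschitz Scores on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which anomaly scores can be read off a small sketch of a graph? Can any sketch do better than watching subgraphs chosen by sampling nodes, as SpotLight does? We answer both questions for linear sketches of graphs with bounded degree, bounded integer weights, at most $n$ edges, and node identifiers from a range of size $n^3$. Take any score that ignores identifiers and changes by at most one per edge, and ask for additive error $\varepsilon n$. For every $\varepsilon$ outside a countable set, the optimal sketch size has exponent $1-1/\tau$ for some $\tau\in\{1,\frac32,2,\dots,\infty\}$. Here $\tau$ is the least value for which the counts of connected subgraphs of fractional vertex cover number at most $\tau$ determine the score to the required accuracy. For finite $\tau$, three node-sampled subgraphs give a sketch of $O(n^{1-1/\tau}\log n)$ bits. Every linear sketch needs $\Omega(n^{1-1/\tau})$ bits for infinitely many $n$, and for all large $n$ if the score adds over components.

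**Keywords:** graph sketching; anomaly detection; memory lower bounds

## 1 INTRODUCTION

SpotLight [1] summarizes a graph by the total weights of random *query subgraphs*, each obtained by sampling sources with probability $p$ and destinations with probability $q$. The summary is linear, so subtracting the sketches of two snapshots gives a sketch of what changed. Its analysis separates one kind of anomaly, a biclique, from one kind of background, uniformly scattered edges.

That analysis leaves open what else a sublinear sketch can detect, and whether sampling nodes is the right design. A general linear sketch may combine all the edges with arbitrary coefficients, modulo arbitrary integers, and so it might see structure that no sample contains.

**Problem 1.** ***Given*** *a score on graphs and an accuracy,* ***determine*** *the size of the smallest linear sketch from which the score can be estimated, and* ***find*** *a sketch of that size.*

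We solve this problem for bounded-degree, bounded-weight graphs with identifiers from a large range, and for all Lipschitz scores that ignore identifiers. The solution omits a countable set of accuracies. When two snapshots are compared, the degree bound applies only to their difference. Our contributions are:

**(a) Algorithm (Sec. 4).** One sketch serves all scores. It stores three query subgraphs, with $(p,q)=(\rho,1)$, $(1,\rho)$ and $(\sqrt\rho,\sqrt\rho)$. This is a simple adaptation of the subgraph counter of [2].

**(b) Guarantees (Sec. 5).** The main result is the converse (Thm. 5.2). Take *any* two such graphs with at most $n$ edges that nearly agree on their edge counts and on the counts of connected subgraphs of fractional cover number below $\tau$. After a small perturbation and the addition of up to $m=\Omega(n)$ scattered edges, no linear sketch of $o(m/n^{1/\tau})$ bits separates them. It follows that the memory exponent, as a function of accuracy, is a staircase with heights in $\{0,\frac13,\frac12,\frac35,\dots,1\}$ (Thm. 5.3).

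**(c) Consequences (Sec. 6).** We obtain sharp thresholds for regular graphs, the full staircase for matching size on unions of paths, and a description of the scores that allow a polynomial saving at every accuracy.

## 2 RELATED WORK

**Sketches for anomaly detection.** SpotLight [1] and its successors, such as [3], hash nodes and look for dense blocks. They do not show that their sketches are optimal.

**Subgraph counting.** The closest work is by Kallaugher, Kapralov and Price [2]. For bounded-degree graphs with $m$ edges, they show that separating zero from $T$ copies of a fixed connected graph with at least two edges takes $\tilde\Theta(m/T^{1/\tau})$ bits, where $\tau$ is its fractional vertex cover number. Their lower bound uses an instance built for the purpose. Ours applies to every pair of graphs with matching low-order counts, including expanders, which is what a classification of all scores requires. We borrow their division into odd cycles and graphs with a removable edge (Lem. A.4).

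**Lower bounds for particular scores.** Hidden matching problems [4, 5] give bounds of the form $n^{1-1/t}$ for matching size [6] and for functions of singular values [7]. Max-Cut has a linear lower bound [8]. These results need a separate construction for each score. Unlike ours, they also cover insertion-only algorithms.

**Classification theorems.** Nearly tight bounds are known for all symmetric norms of vectors [9]. For approximating constraint satisfaction problems, [10] gives a dichotomy between polylogarithmic and $\Omega(\sqrt n)$ sketches. Exact Boolean satisfiability under deletions is classified in [11]. Local statistics also govern constant-time estimation on bounded-degree graphs [12], and they can be estimated in random-order streams [13].

**Streams versus sketches.** Turnstile algorithms that work on arbitrarily long streams can be replaced by linear sketches with logarithmic loss [14]. This fails for restricted streams [15]. All our statements concern linear sketches.

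| | Problems covered | Bounded degree needed | Lower bound |
|---|---|---|---|
| [1] | one anomaly type | no | none |
| [2] | subgraph counts | for tightness | tight up to logarithms |
| [10] | constraint satisfaction | no | $\Omega(\sqrt n)$ in hard cases |
| This work | all Lipschitz scores | yes | tight exponent, outside countably many accuracies |

Table 1: Scope of the closest results.

## 3 PRELIMINARIES

**Graphs.** A graph is a finite integer matrix $x$ with zero diagonal. An *edge* is a pair $\{u,v\}$ with $(x_{uv},x_{vu})\ne(0,0)$, and it carries these two weights. This covers directed, undirected, weighted and signed graphs. Isolated nodes are ignored, subgraphs are edge subsets, and $|G|$ is the number of edges.

Fix a class $\mathcal C$ of graphs closed under isomorphism, edge deletion and disjoint union $\sqcup$. Assume that degrees and absolute weights in $\mathcal C$ are at most a constant $\Delta$. Examples are all simple, all bipartite, or all planar graphs of degree at most $\Delta$.

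A *pattern* is a nonempty connected graph in $\mathcal C$, up to isomorphism. A *type* is a pattern with one edge. We write $c_H(G)$ for the number of subgraphs of $G$ isomorphic to $H$.

The *fractional cover number* $\tau^*(H)$ is the least $\sum_v y_v$ over $y\ge0$ with $y_u+y_v\ge1$ on every edge. It equals the largest value of a fractional matching. Some optimal cover takes values in $\{0,\frac12,1\}$, and some optimal fractional matching is supported on node-disjoint edges and odd cycles [16].

A *level* is a number $\tau\in\{1,\frac32,2,\dots\}$. Since $|H|\le\Delta\tau^*(H)$, only finitely many patterns have $\tau^*(H)\le\tau$.

**Sketching model.** Identifiers lie in $[N]$. An *$s$-bit linear sketch* is a homomorphism $F:\mathbb Z^{N\times N}\to A$ into an abelian group with $|A|\le2^s$. Bounded integer counters are a special case. A randomized sketch is a distribution over such maps. The decoder knows $F$ and is computationally unrestricted.

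**Problem description.** A *score* is an isomorphism-invariant function $f:\mathcal C\to\mathbb R$ with $|f(G)-f(G-e)|\le1$ for every edge $e$. It is *additive* if $f(G\sqcup G')=f(G)+f(G')$.

Let $S_f(\varepsilon,n)$ be the least size of a randomized sketch that estimates $f(G)$ within $\varepsilon n$, with probability at least $2/3$, for every $G\in\mathcal C$ with $|G|\le n$ and identifiers in $[n^3]$.

## 4 PROPOSED METHOD

Alg. 1 chooses query subgraphs by sampling nodes. It departs from SpotLight by keeping enough information to recover their edges.

**Algorithm 1** (rate $\rho$, edge budget $m$, level $\tau$)

1. **Initialize.** Give each identifier $v$ an independent uniform hash $g(v)\in[0,1]$. Call $(u,v)$ *lit* if $g(u)\le\rho$, or $g(v)\le\rho$, or both hashes are at most $\sqrt\rho$. Number the pairs by distinct nonzero elements $a_{uv}$ of a prime field whose size exceeds $2\Delta$ and is $O(N^2)$. Let $b=\lceil60\rho m\rceil$.
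2. **Sketch.** Maintain $\sum_{(u,v)\text{ lit}}x_{uv}a_{uv}^{\,j}$ for $0\le j<4b$.
3. **Recover.** Find the matrix with at most $2b$ nonzero entries that has these sums.
4. **Estimate.** For each pattern $H$ with $\tau^*(H)\le\tau$, fix a half-integral optimal cover $y$. Count the embeddings $\iota$ of $H$ in the recovered graph with $g(\iota(v))\le\rho^{y_v}$ for all $v$. Divide by $\rho^{\tau^*(H)}|\mathrm{Aut}(H)|$.

## 5 THEORETICAL ANALYSIS

We first state what Alg. 1 sees, then show that no substantially smaller sketch sees the same differences. The proofs are in the appendix.

### 5.1 What node sampling sees

**Lemma 5.1 (Counting, after [2]).** *Fix a level $\tau$ and $\delta>0$, and let $m\ge n$. Suppose $G\in\mathcal C$ has at most $m$ edges, all but at most $n$ of which are isolated. For a suitable $\rho$, Alg. 1 uses $O(mn^{-1/\tau}\log N)$ bits. With probability at least $0.9$, it estimates within $\delta n$ every $c_H(G)$ with $\tau^*(H)\le\tau$ and $|H|\ge2$. If $m=n$, this also holds for $|H|=1$.*

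### 5.2 What no sketch sees

**Definition 1 (Low pattern).** *A pattern $H$ is $\tau$-low if it has one edge or $\tau^*(H)<\tau$.*

To *label a graph at random*, give its nodes independent uniform identifiers in $[N]$, adding weights when pairs coincide. If $N$ is much larger than the square of the number of nodes, the result is an isomorphic copy with probability close to one.

**Theorem 5.2 (Indistinguishability).** *For every class $\mathcal C$ as above, level $\tau$ and $\gamma\in(0,1)$, there are $\delta,c,n_0>0$ with the following property. Let $n\ge n_0$ and $m\ge\gamma n$. Let $G_0,G_1\in\mathcal C$ have at most $n$ edges each, with*
$$|c_H(G_0)-c_H(G_1)|\le\delta n\quad\text{for every $\tau$-low pattern }H.$$
*Then there are random graphs $R_0,R_1\in\mathcal C$ such that:*

1. *each $R_i$ consists of at most $m$ isolated edges and at most $\gamma n$ further edges;*
2. *for every $N$ and every linear sketch with $s\le c\,m/n^{1/\tau}$ bits, the sketches of the randomly labelled graphs $G_0\sqcup R_0$ and $G_1\sqcup R_1$ are within total variation distance $\gamma$.*

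The isolated edges play the part of the Erdős–Rényi background in [1].

The bound on $s$ is tight up to a factor $O(\log N)$. Suppose that $G_0$ and $G_1$ differ by $\Omega(n)$ on a pattern with $|H|\ge2$ and $\tau^*(H)=\tau$. For small enough $\gamma$, this difference survives the perturbation, and Lem. 5.1 detects it.

### 5.3 The staircase

**Definition 2 (Residual error).** *For a score $f$ and a level $\tau$, let*
$$e_\tau(f)=\frac12\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \max_{G,G'}\frac{|f(G)-f(G')|}{n}.$$
*The maximum is over $G,G'\in\mathcal C$ with at most $n$ edges whose counts differ by at most $\delta n$ on every pattern with $\tau^*(H)\le\tau$.*

The numbers $e_1\ge e_{3/2}\ge e_2\ge\cdots$ are defined without reference to sketches.

**Theorem 5.3 (Memory Staircase).** *Let $f$ be a score on $\mathcal C$, let $\tau$ be a level, and let $\varepsilon>0$.*

- *(a) If $\varepsilon>e_\tau(f)$, then $S_f(\varepsilon,n)=O(n^{1-1/\tau}\log n)$, using Alg. 1.*
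- *(b) If $\varepsilon<e_\tau(f)$, then $S_f(\varepsilon,n)=\Omega(n^{1-1/(\tau+1/2)})$ for infinitely many $n$. If $f$ is additive, this holds for all large $n$.*

*Consequently, if $\varepsilon$ is none of the numbers $e_\tau(f)$, then*
$$\limsup_{n\to\infty}\frac{\log(1+S_f(\varepsilon,n))}{\log n}=1-\frac1{\tau_\varepsilon},$$
*where $\tau_\varepsilon$ is the least level with $e_\tau(f)<\varepsilon$, or $\infty$ if there is none.*

## 6 CONSEQUENCES

### Q1. When can two regular graphs be separated?

**Corollary 6.1.** *Fix $d\ge2$ and $g\ge3$. Any two simple $d$-regular graphs with $n$ edges and girth at least $g$ satisfy the hypothesis of Thm. 5.2 with $\tau=g/2$.*

After the perturbation, all simple $d$-regular graphs with $n$ edges therefore look alike below $cm/n^{2/3}$ bits. All bipartite ones look alike below $cm/\sqrt n$ bits. For example, separating a union of $d\times d$ bicliques from *any* $d$-regular bipartite graph without 4-cycles takes $\Theta(m/\sqrt n)$ bits, up to the logarithmic factor.

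### Q2. Can a staircase be computed?

**Corollary 6.2.** *Let $f$ be maximum matching size on disjoint unions of paths. If $k\ge2$ is an integer and $\frac1{8k}<\varepsilon<\frac1{8(k-1)}$, then $S_f(\varepsilon,n)$ is $\Omega(n^{1-1/k})$ and $O(n^{1-1/k}\log n)$. If $\varepsilon>\frac18$, it is $O(\log n)$.*

### Q3. Which scores allow a polynomial saving?

**Corollary 6.3.** *A score satisfies $S_f(\varepsilon,n)\le n^{1-\Omega_\varepsilon(1)}$ for every $\varepsilon>0$ if and only if $e_\tau(f)\to0$.*

The condition says that local statistics determine the score up to arbitrarily small error. It is the analogue of the continuity condition for constant-time estimation [12].

### Discussion

**Is the large identifier range necessary?** We use it only to avoid collisions, which could break the degree promise. Suppose instead that $f$ is invariant and Lipschitz on all simple graphs, and that the sketch must work on all of them. Then Thm. 5.3(b) holds with $N=Cn$ for a large constant $C$. Indeed, collisions affect $O(n/C)$ edges in expectation, and create a loop or a repeated edge with probability $O(1/C)$.

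**How large are the constants?** They depend on the class, the score and the accuracy. Those in the lower bound come from a compactness argument, and we give no explicit bounds on them.

## 7 CONCLUSION AND FUTURE WORK

For Lipschitz scores on bounded-degree, bounded-weight graphs with a large identifier range, node sampling attains the optimal exponent among linear sketches at all but countably many accuracies. We leave open the behaviour at the thresholds $\varepsilon=e_\tau(f)$, and the case of $O(n)$ identifiers under a strict degree promise. The main remaining question concerns growing degrees, which would include a single large biclique.

## REFERENCES

[1] D. Eswaran, C. Faloutsos, S. Guha, N. Mishra. SpotLight: Detecting anomalies in streaming graphs. *KDD*, 2018.

[2] J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. *FOCS*, 2018.

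[3] S. Bhatia, M. Wadhwa, K. Kawaguchi, N. Shah, P. S. Yu, B. Hooi. Sketch-based anomaly detection in streaming graphs. *KDD*, 2023.

[4] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

[5] E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.

[6] M. Bury, C. Schwiegelshohn. Sublinear estimation of weighted matchings in dynamic data streams. *ESA*, 2015.

[7] Y. Li, D. Woodruff. On approximating functions of the singular values in a stream. *STOC*, 2016.

[8] M. Kapralov, D. Krachun. An optimal space lower bound for approximating MAX-CUT. *STOC*, 2019.

[9] J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang. Streaming symmetric norms via measure concentration. *STOC*, 2017.

[10] C.-N. Chou, A. Golovnev, M. Sudan, S. Velusamy. Sketching approximability of all finite CSPs. *J. ACM*, 2024.

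[11] A. Bandekar, A. Sharma, S. Velusamy. A new characterization of streaming decidability of Boolean CSPs under deletions. arXiv:2611.07309, 2026.

[12] G. Elek. Parameter testing in bounded degree graphs of subexponential growth. *Random Struct. Algorithms*, 2010.

[13] M. Monemizadeh, S. Muthukrishnan, P. Peng, C. Sohler. Testable bounded degree graph properties are random order streamable. *ICALP*, 2017.

[14] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[15] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. *STOC*, 2020.

[16] A. Schrijver. *Combinatorial Optimization*. Springer, 2003.

[17] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

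[19] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[20] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[21] R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *AMS Transl. Ser. 2*, 177, 1996.

[22] V. Patel, G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 2017.

## APPENDIX (PROOFS FROM SEC. 5 AND 6)

The proof of Thm. 5.2 has two main steps. Lem. A.5 replaces an arbitrary graph by one whose components have bounded size. Lem. A.4 then exchanges small graphs one at a time, at the sharp cost.

We use two published inequalities.

- **Finner's inequality [17].** Let the nodes of a graph carry independent random variables $\xi_v$. Let $\psi_e$ depend only on the variables at the ends of $e$, and let $(x_e)$ be a fractional matching. Then $\mathbb E\prod_e|\psi_e|\le\prod_e\|\psi_e\|_{1/x_e}$. In particular, if $0\le\psi_e\le1$, then $\mathbb E\prod_e\psi_e\le\prod_e(\mathbb E\psi_e)^{x_e}$.
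- **Bonami's inequality [18, Ch. 9].** A polynomial $g$ of degree $q$ in independent uniform signs satisfies $\|g\|_u\le u^{q/2}\|g\|_2$ for $u\ge2$.

### Notation

Fix an $s$-bit sketch $F$ with values in $A$. We may assume $s\ge1$. Products of signed measures on $A$ are convolutions, $\delta_h$ is the point mass at $h$, and $\|\cdot\|$ is the $\ell_1$ norm. Multiplying by a probability measure never increases this norm.

For a labelling $\xi$, let $h_e\in A$ be the sketch of the edge $e$, and put $h_J=\sum_{e\in J}h_e$. With $D_h=\delta_h-\delta_0$, define
$$\varphi(G)=\mathbb E_\xi\,\delta_{h_G},\qquad w(G)=\mathbb E_\xi\prod_{e\in G}D_{h_e}.$$
Thus $\varphi(G)$ is the law of the sketch of a randomly labelled $G$. Both $\varphi$ and $w$ turn disjoint unions into products, and
$$\varphi(G)=\sum_{J\subseteq G}w(J).\tag{1}$$

We add two kinds of noise, with parameters $k$, $M$ and $\lambda$:
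$$P=\prod_{\text{types }T}\Big(\frac{\delta_0+\varphi(T)}2\Big)^k,\qquad V=\prod_{J\in\mathcal J}\exp\big(\lambda(\varphi(J)-\delta_0)\big).$$
Here $\mathcal J$ is the finite set of nonempty graphs in $\mathcal C$ with at most $M$ edges, up to isomorphism. The measure $P$ is the law of the sketch of $\mathrm{Bin}(k,\frac12)$ isolated edges of each type. The measure $V$ is that of $\mathrm{Poisson}(\lambda)$ disjoint copies of each $J\in\mathcal J$.

### Pattern counts

Parts (a) and (b) of the next lemma are standard. Part (c) is a form of an observation of Alon; see [19, Ch. 19].

**Lemma A.1.**

- *(a) For any $J\in\mathcal C$, the count $c_J(G)$ is determined by the counts $c_H(G)$ of patterns with $|H|\le|J|$ and $\tau^*(H)\le\tau^*(J)$.*
- *(b) Let $\mathcal H$ be a finite set of patterns closed under nonempty connected subgraphs. For every $y\in\mathbb Z^{\mathcal H}$ there are $Y^+,Y^-\in\mathcal C$, with $O_{\mathcal H}(\|y\|_\infty)$ edges, such that $c_H(Y^+)-c_H(Y^-)=y_H$ for all $H\in\mathcal H$.*
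- *(c) For all $r$ and $\delta>0$ there is an integer $a\ge1$ with the following property. For every $G\in\mathcal C$ with $|G|\le n$, some $K\in\mathcal C$ with $|K|\le a$ satisfies $|c_H(G)/n-c_H(K)/a|\le\delta$ for all patterns with $|H|\le r$.*

*Proof.* (a) Induct on the number of nodes. If $J=J_1\sqcup J_2$, then $c_{J_1}c_{J_2}$ is a fixed linear combination of the counts $c_{J'}$, where $J'$ is a union of a copy of $J_1$ and a copy of $J_2$. The coefficient of $c_J$ is positive. Every other $J'$ has fewer nodes, and satisfies $|J'|\le|J|$ and $\tau^*(J')\le\tau^*(J)$.

(b) Ordered by number of edges, the matrix $(c_H(H'))_{H,H'\in\mathcal H}$ is unitriangular. So $y$ is an integer combination of its columns, with coefficients $O_{\mathcal H}(\|y\|_\infty)$. Pattern counts add over disjoint unions. Form $Y^+$ from the positive coefficients and $Y^-$ from the negative ones.

(c) An edge lies in at most $(2\Delta)^{2j}$ connected subgraphs with $j$ edges, since each is traced by a walk of length less than $2j$ in the line graph. Hence the vectors $(c_H(G)/n)_{|H|\le r}$, over all $n$ and $|G|\le n$, form a bounded set. Choose a finite $\delta$-net in it, given by pairs $(K_i,a_i)$. Put $a=\prod_ia_i$ and replace $K_i$ by $a/a_i$ disjoint copies. ∎

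### Smoothing by isolated edges

For $h\in A$ and $z$ in the support of $P$, let
$$\alpha_h(z)=\Big(1-\frac{P(z+h)}{P(z)}\Big)^+\in[0,1],\qquad \eta(h)=\max_{\pm}\ \mathbb E_{z\sim P}\,\alpha_{\pm h}(z)^2.$$
Splitting $D_hP$ into its positive and negative parts gives
$$D_hP=\mathbb E_{z\sim P}\ \delta_z\big(\alpha_h(z)\delta_h-\alpha_{-h}(z)\delta_0\big).\tag{2}$$
In particular, $\|D_hP\|\le2\sqrt{\eta(h)}$.

Part (b) below uses the information argument of [20], and part (c) uses hypercontractivity as in [4].

**Lemma A.2.** *Let $T$ be a type, and let $h,h_1,h_2,\dots$ be independent with law $\varphi(T)$.*

- *(a) $\|w(T)P\|\le2/\sqrt k$.*
- *(b) $\mathbb E\,\eta(h)\le16s/k$.*
- *(c) If $s\le\ell$ and $1\le q\le\ell\le k$, then $\mathbb E\|D_{h_1}\cdots D_{h_q}P\|\le(16\ell/k)^{q/2}$.*

*Proof.* (a) The norm is at most the $\ell_1$ distance between $\mathrm{Bin}(k,\frac12)$ and its shift by one. That distance is twice the largest binomial probability.

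(b) Let $X_1,\dots,X_{k+1}$ be fair bits. Let $Z$ be $\sum_iX_ih_i$ plus the independent contribution of the other types to $P$. By independence,
$$\sum_iI((X_i,h_i);Z)\le H(Z)\le s$$
in nats. By symmetry, $I(X_1;Z\mid h_1)\le s/k$.

Given $h_1=h$ and $X_1$, the law of $Z$ is $P$ or $\delta_hP$. So the information given $h_1=h$ is the average relative entropy of these two laws from their mean. Relative entropy is at least the squared $\ell_2$ distance between square roots. The triangle inequality then gives
$$\mathbb E\,\big\|\sqrt P-\sqrt{\delta_hP}\big\|_2^2\le4s/k.$$
Finally, $(u-v)^2/u\le4(\sqrt u-\sqrt v)^2$ for $u>v\ge0$. Hence $\eta(h)\le4\|\sqrt P-\sqrt{\delta_hP}\|_2^2$.

(c) Fix $h_1,\dots,h_k$ and now put $Z=\sum_{i\le k}X_ih_i$. For a set $S\subseteq[k]$ of size $q$, write $X_S=\sum_{i\in S}X_i$. The signed measure $z\mapsto\mathbb E[1_{Z=z}(-1)^{X_S}]$ equals
$$\pm2^{-q}\prod_{i\in S}D_{h_i}\prod_{i\notin S}\frac{\delta_0+\delta_{h_i}}2.$$
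Call its norm $b_S$. For suitable signs in $g_z(X)=\sum_{|S|=q}\pm(-1)^{X_S}$, we have $\sum_Sb_S=\mathbb E\,g_Z(X)$. Bonami's inequality with $u=2\ell/q$ yields
$$\sum_Sb_S\le\mathbb E\max_z|g_z|\le2^{s/u}u^{q/2}\binom kq^{1/2}\le\Big(\frac{4\ell}q\Big)^{q/2}\binom kq^{1/2}.$$
Since $\binom kq\ge(k/q)^q$, the average of $b_S$ is at most $(4\ell/k)^{q/2}$.

Now let the $h_i$ be random. By symmetry, the same bound holds for $\mathbb E\,b_{\{1,\dots,q\}}$. Moving the expectation over $h_{q+1},\dots,h_k$ inside the norm can only decrease it. So can multiplying by the remaining factors of $P$. ∎

### The effect of one small graph

**Lemma A.3.** *Let $J\in\mathcal J$.*

- *(a) For every edge $e_0\in J$,*
$$\|w(J)P^{|J|}V\|\le2^{|J|}\lambda^{-1/2}(16s/k)^{\tau^*(J-e_0)/2}.$$
- *(b) If $J$ is a disjoint union of $i$ single edges and of cycles with $j$ edges in total, then*
$$\|w(J)P^{|J|}\|\le2^{|J|}k^{-i/2}(16s/k)^{j/2}.$$

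*Proof.* Let $\xi$ range over the labellings of $J$. We first show that for every $I\subseteq J$ and every real function $\psi(\xi)$,
$$\big\|\mathbb E_\xi[\psi(\xi)D_{h_I(\xi)}]\,V\big\|\le\lambda^{-1/2}(\mathbb E_\xi\psi^2)^{1/2}.\tag{3}$$
This is trivial for empty $I$. Otherwise take independent Poisson variables $n_\xi$ with means $\lambda\Pr(\xi)$. The law of $Z=\sum_\xi n_\xi h_I(\xi)$ is a factor of $V$. For any $g:A\to[-1,1]$, the Poisson identity
$$\mathbb E[n_\xi g(Z)]=\lambda\Pr(\xi)\,\mathbb E\,g(Z+h_I(\xi))$$
gives
$$\mathbb E_\xi\Big[\psi(\xi)\,\mathbb E\big(g(Z+h_I(\xi))-g(Z)\big)\Big]=\lambda^{-1}\mathrm{Cov}\Big(\sum_\xi\psi(\xi)n_\xi,\ g(Z)\Big).$$
The first argument of the covariance has variance $\lambda\mathbb E\psi^2$. Cauchy–Schwarz proves (3).

(a) Apply (2) to each edge $e\ne e_0$, using a separate factor $P$ and an independent $z_e\sim P$. This gives
$$w(J)P^{|J|-1}=\sum_{I\subseteq J-e_0}\pm\,\mathbb E_z\ \delta_{\sum_ez_e}\ \mathbb E_\xi\big[\psi_{I,z}(\xi)\,(D_{h_{I+e_0}}-D_{h_I})\big],$$
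where
$$\psi_{I,z}=\prod_{e\in I}\alpha_{h_e}(z_e)\prod_{e\in(J-e_0)\setminus I}\alpha_{-h_e}(z_e).$$
The law of $z$ does not depend on $\xi$. We may therefore multiply by $V$ and apply (3) for each fixed $z$. After Jensen's inequality, each $I$ contributes at most
$$2\lambda^{-1/2}\Big(\mathbb E_\xi\prod_{e\ne e_0}\eta(h_e)\Big)^{1/2}.$$
Apply Finner's inequality with an optimal fractional matching of $J-e_0$, and then Lem. A.2(b).

(b) Treat the components separately. For a single edge, use Lem. A.2(a). For a cycle, the norm is at most $\mathbb E_\xi\prod_e2\sqrt{\eta(h_e)}$. Apply Finner's inequality with all $x_e=\frac12$, and then Lem. A.2(b). ∎

In the next two lemmas, $\mathcal C$, $\tau$ and $M$ are fixed, and
$$k=\Theta(m),\qquad\lambda=\Theta(n),\qquad m=\Omega(n),\qquad\mu:=s/m\le c\,n^{-1/\tau},\qquad c\le1.\tag{4}$$
Implied constants do not depend on $c$, $N$ or $F$.

**Lemma A.4 (Exchange).** *Assume (4). If $K_0,K_1\in\mathcal C$ have at most $M$ edges and equal counts of all $\tau$-low patterns, then*
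$$\|(\varphi(K_0)-\varphi(K_1))P^MV\|=O(\sqrt c/n).$$

*Proof.* By (1), it suffices to bound $\|w(J)P^MV\|$ for each $J$ with $c_J(K_0)\ne c_J(K_1)$. Such a $J$ has at least two edges. By Lem. A.1(a), it has $\tau^*(J)\ge\tau$.

Note that $\mu^\tau\le c/n$ and $\mu\le c$. Also, $1/k$ is both $O(1/n)$ and $O(\mu)$.

If deleting some edge leaves $\tau^*(J)$ unchanged, Lem. A.3(a) gives $O(n^{-1/2}\mu^{\tau/2})=O(\sqrt c/n)$.

Otherwise every optimal fractional matching uses every edge. So $J$ is a disjoint union of $i$ single edges and of odd cycles with $j$ edges in total, where $i+j/2\ge\tau$. Lem. A.3(b) gives the bound $O(k^{-i/2}\mu^{j/2})$. There are four cases.

- If $i=0$, the bound is $O(\mu^\tau)$.
- If $i=1$, then $j\ge3$, so $j\ge1+j/2\ge\tau$. The bound is $O(n^{-1/2}\mu^{\tau/2})$.
- If $i\ge2$ and $|J|\ge3$, the bound is $O(n^{-1}\mu^{1/2})$.
- If $J$ is two disjoint edges, then $c_J$ is determined by patterns with at most two edges. These have $\tau^*=1$, so the counts can differ only when $\tau=1$. The bound is then $O(\mu)=O(c/n)$.

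Each of these is $O(\sqrt c/n)$. ∎

### From arbitrary graphs to local counts

Let $\kappa$ be $2\Delta$ times the number of types. By greedy edge colouring, every $J\in\mathcal C$ contains a matching of at least $|J|/\kappa$ edges of one type. Put $r=4\kappa\tau$. Every $\tau$-low pattern has at most $r$ edges.

**Lemma A.5 (Locality).** *Assume (4). If $G,G'\in\mathcal C$ have at most $3n$ edges and equal counts of all patterns with at most $r$ edges, then*
$$\|(\varphi(G)-\varphi(G'))P\|=o(1)$$
*as $n\to\infty$, uniformly in $G$, $G'$ and $F$.*

Step 1 of the proof is Dobrushin's induction [21], carried out in an algebra of graphs. The locality of low-order coefficients of a logarithm, used in Step 2, also underlies [22].

*Proof.* Consider formal sums $\sum_Ja_J[J]$ over isomorphism classes in $\mathcal C$, with $[J][J']=[J\sqcup J']$. For each $\theta>0$, the sums with finite norm $\sum_J|a_J|\theta^{|J|}$ form a commutative Banach algebra. Write $\|\cdot\|_\theta$ for this norm, and let $\Phi_G=\sum_{J\subseteq G}[J]$.

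*Step 1: a logarithm.* Let $\theta=1/(12\Delta^24^\Delta)$. We claim that for every $B\in\mathcal C$ and $e\in B$,
$$\Phi_B=\Phi_{B-e}(1+Y),\qquad\|Y\|_\theta\le\tfrac12,$$
where $Y$ has no constant term.

Induct on $|B|$. Grouping the subgraphs that contain $e$ by the component $H$ of $e$ gives
$$\Phi_B-\Phi_{B-e}=\sum_{H\ni e}[H]\,\Phi_{B_H},$$
where $B_H$ is $B$ without the edges that touch a node of $H$. The graph $B_H$ arises from $B-e$ by deleting at most $2\Delta|H|$ edges. By induction, $\Phi_{B_H}$ is $\Phi_{B-e}$ times at most $2\Delta|H|$ factors $(1+Y')^{-1}$, each of norm at most $2$. Hence
$$\|Y\|_\theta\le\sum_{j\ge1}(2\Delta)^{2j}4^{\Delta j}\theta^j=\tfrac12,$$
which proves the claim. Deleting the edges one at a time now gives $\Phi_B=\exp(L_B)$, where $L_B$ has no constant term and $\|L_B\|_\theta\le|B|$.

*Step 2: the ratio.* By Lem. A.1(a), $\Phi_G$ and $\Phi_{G'}$ agree on all terms with at most $r$ edges. So do their logarithms. Thus $L=L_G-L_{G'}$ has only terms with more than $r$ edges, and $\|L\|_\theta\le6n$.

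At the smaller radius $\vartheta=\theta n^{-1/r}$ we get $\|L\|_\vartheta\le6$. Therefore
$$\Phi_G=\Phi_{G'}Q,\qquad Q=e^L=1+\sum_{J\ne\emptyset}q_J[J],\qquad\|Q\|_\vartheta\le e^6.\tag{5}$$
Put $\ell=\lceil s\log_2n\rceil$, so that $\ell/k=O(n^{-1/\tau}\log n)$. Define a signed measure $E$ by
$$\varphi(G)-\varphi(G')=\varphi(G')\sum_{1\le|J|\le\ell}q_Jw(J)+E.\tag{6}$$

*Step 3: the main term.* Let $1\le|J|\le\ell$, and choose a matching of at least $|J|/\kappa$ edges of one type. Their sketches are independent. Apply Lem. A.2(c) to them, and $\|D_h\|\le2$ to the other edges. For large $n$ this gives
$$\|w(J)P\|\le\big(2(16\ell/k)^{1/(2\kappa)}\big)^{|J|}=:(\sigma\vartheta)^{|J|}.$$
By the choice of $r$, we have $\sigma=O(n^{-1/(4\kappa\tau)}\log n)=o(1)$. By (5), the first term on the right of (6), multiplied by $P$, has norm at most $e^6\sigma=o(1)$.

*Step 4: the remainder.* Let $\beta=(\vartheta/4)^{2\kappa}=\Theta(n^{-1/(2\tau)})$. We bound the Fourier coefficient of $EP$ at each character $\chi$ of $A$.

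Suppose first that $\mathbb E_{h\sim\varphi(T)}|\chi(h)-1|^2\le\beta$ for every type $T$. Using a matching as in Step 3, we get for all $J$ that
$$|\widehat{w(J)}(\chi)|\le\big(2\beta^{1/(2\kappa)}\big)^{|J|}=(\vartheta/2)^{|J|}.$$
So $[J]\mapsto\widehat{w(J)}(\chi)$ extends to a continuous homomorphism on the algebra of radius $\vartheta$. Applying it to (5), and using (1), gives
$$|\hat E(\chi)|\le\sum_{|J|>\ell}|q_J|(\vartheta/2)^{|J|}\le e^62^{-\ell}.$$

Otherwise some type violates the bound. Since $|1+\chi(h)|^2=4-|1-\chi(h)|^2$, we have
$$|\hat P(\chi)|\le(1-\beta/4)^{k/2}\le\exp\big(-\Omega(s\,n^{1/(2\tau)})\big).$$
On the other hand, (5), (6) and $\|w(J)\|\le2^{|J|}$ give
$$|\hat E(\chi)|\le2+e^6(2/\vartheta)^\ell=\exp\big(O(s\log^2n)\big).$$

In both cases, $|\widehat{EP}(\chi)|\le e^62^{-\ell}$ for large $n$. Cauchy–Schwarz and Parseval give $\|EP\|\le2^{s/2}e^62^{-\ell}=o(1)$. ∎

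### Proofs of the main statements

**Proof of Thm. 5.2.** Let $\delta>0$ be small, and take $a$ from Lem. A.1(c) for $r$ and $\delta$. Until $\delta$ is fixed, implied constants depend only on $\mathcal C$ and $\tau$.

Lem. A.1(c) gives models of $G_0$ and $G_1$ with at most $a$ edges. Their counts of $\tau$-low patterns differ by at most $3\delta a$. By Lem. A.1(b), adding disjoint components with $O(\delta a)$ edges makes these counts equal. Call the resulting graphs $K_0$ and $K_1$.

Let $b=\lfloor n/a\rfloor$, and write $bK_i$ for $b$ disjoint copies of $K_i$. For large $n$, the graphs $G_i$ and $bK_i$ differ by $O(\delta n)$ on every pattern with at most $r$ edges. By Lem. A.1(b) again, there are $X_i^+,X_i^-\in\mathcal C$ with $O(\delta n)$ edges such that
$$G_i\sqcup X_i^+\quad\text{and}\quad bK_i\sqcup X_i^-$$
agree exactly on all these patterns.

Fix $\delta$ so that $|K_i|\le2a$ and $|X_i^\pm|\le\gamma n/4$. With $t$ the number of types, set
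$$M=2a,\qquad k=\Big\lfloor\frac m{Mt}\Big\rfloor,\qquad\lambda=\frac{\gamma n}{4M|\mathcal J|}.$$
Then (4) holds. Let $W$ be the noise graph whose sketch has law $P^MV$. Its binomial part has at most $m$ edges, all isolated. Its Poisson part has at most $\gamma n/2$ edges with probability $1-o(1)$. Put
$$R_0=X_0^+\sqcup X_1^-\sqcup W,\qquad R_1=X_1^+\sqcup X_0^-\sqcup W.$$
These graphs do not depend on $F$ or $N$. Consider the chain
$$G_0\sqcup R_0,\qquad bK_0\sqcup X_0^-\sqcup X_1^-\sqcup W,\qquad bK_1\sqcup X_0^-\sqcup X_1^-\sqcup W,\qquad G_1\sqcup R_1.$$
By Lem. A.5, the first and last steps change the law of the sketch by $o(1)$. For the middle step, exchange the $b\le n$ copies one at a time. By Lem. A.4, the total cost is $O(\sqrt c)$.

Finally, discard the Poisson part whenever it has more than $\gamma n/2$ edges. This ensures item 1 and costs a further $o(1)$. Choosing $c$ small and $n_0$ large proves item 2. ∎

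**Proof of Lem. 5.1.** Take $\rho=\min(1,Cn^{-1/\tau})$ with $C$ a large constant. The expected number of lit edges is at most $3\rho m$, so with probability at least $0.95$ there are at most $b$. Recovery is then unique, because any $4b$ columns of the Vandermonde matrix are independent.

Consider an embedding of $H$ in $G$. It passes the hash test with probability $\rho^{\tau^*(H)}$. If it passes, all its edges are lit, since each edge has an end with $y=1$ or two ends with $y=\frac12$. So the estimator computed from the lit edges is unbiased.

In the cases stated, there are $O(n)$ embeddings, and each shares a node with $O(1)$ others. The variance is zero if $\rho=1$, and otherwise it is $O(n\rho^{-\tau})=O(n^2/C)$. Apply Chebyshev's inequality to each of the finitely many patterns. ∎

**Proof of Thm. 5.3.** (a) Choose $\delta$ such that, for large $n$, any two graphs whose counts are $2\delta n$-close in Def. 2 have scores within $2\varepsilon n$. Apply Lem. 5.1 with $m=n$. Output the midpoint of the range of $f$ over the graphs in $\mathcal C$ that have at most $n$ edges and counts within $\delta n$ of the estimates.

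(b) Let $\tau'=\tau+\frac12$. The $\tau'$-low patterns are exactly those with $\tau^*\le\tau$. Choose $\gamma\in(0,\frac14)$ with
$$2e_\tau-5\gamma>2\varepsilon(1+3\gamma),$$
and take $\delta$ and $c$ from Thm. 5.2 for $\tau'$ and $\gamma$.

For infinitely many $n$, Def. 2 supplies $G_0,G_1$ that satisfy the hypothesis of that theorem and whose scores differ by at least $(2e_\tau-\gamma)n$. If $f$ is additive, such pairs exist for all large $n$. To see this, take one pair, of size parameter $n_1$, with gap at least $(2e_\tau-\gamma/2)n_1$, and use $\lfloor n/n_1\rfloor$ disjoint copies of each graph.

Apply Thm. 5.2 with $m=\gamma n$, and let $n'$ be any integer between $(1+2\gamma)n$ and $(1+3\gamma)n$. Each $G_i\sqcup R_i$ has at most $n'$ edges, and its score is within $2\gamma n$ of $f(G_i)$. The two ranges of scores are therefore more than $2\varepsilon n'$ apart.

Random labels from $[n'^3]$ are distinct with probability $1-o(1)$. So a sketch achieving $S_f(\varepsilon,n')$ separates the two distributions with advantage at least $\frac13-o(1)>\gamma$. The same holds for some fixed value of its randomness. By Thm. 5.2,
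$$S_f(\varepsilon,n')>c\gamma\,n^{1-1/\tau'}.$$

For the last assertion with finite $\tau_\varepsilon$, use (a) at level $\tau_\varepsilon$ and, when $\tau_\varepsilon>1$, use (b) at level $\tau_\varepsilon-\frac12$. If $\tau_\varepsilon=\infty$, then (b) applies at every level, while Alg. 1 with $\rho=1$ recovers the whole graph from $O(n\log n)$ bits. ∎

**Proof of Cor. 6.1.** A pattern with $\tau^*<g/2$ has no cycle or path with $g$ or more edges. If it contains a cycle, it therefore occurs in neither graph. If it is a tree, its diameter is less than $g$, so every locally injective homomorphism into a graph of girth at least $g$ is injective. The number of such homomorphisms into a $d$-regular graph depends only on the tree, $d$ and $n$. ∎

**Proof of Cor. 6.2.** A path with $j$ edges has $\tau^*=\lceil j/2\rceil$. Let $c_j$ be its count. Levels $k$ and $k+\frac12$ both provide exactly $c_1,\dots,c_{2k}$.

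The graph has $c_1-c_2$ components, of which $c_j-2c_{j+1}+c_{j+2}$ have exactly $j$ edges. Moreover,
$$f=\tfrac12\big(\#\text{edges}+\#\text{components}-\#\text{components of even length}\big).$$
The only term not fixed by these counts is the number of even components of length at least $2k$, which lies between $0$ and $n/(2k)$. Hence $e_k\le1/(8k)$.

Conversely, compare two paths of length $2k$ with one path of length $2k-1$ and one of length $2k+1$. Both graphs have $4k$ edges and the same $c_1,\dots,c_{2k}$, and their matching sizes differ by one. Taking disjoint copies gives $e_k=e_{k+1/2}=1/(8k)$. Since $f$ is additive, Thm. 5.3 completes the proof. ∎

**Proof of Cor. 6.3.** If $e_\tau(f)\to0$, then Thm. 5.3(a) applies to every $\varepsilon>0$. Otherwise, every positive $\varepsilon$ below the limit has exponent $1$. ∎
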